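\documentclass[10pt,reqno]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pe}{\mathcal P_\varepsilon}
\newcommand{\nmin}{n_{\min}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\Large\bf How Many Groups, and How Unequal?\\ Sharp Design Conditions for Factorial Analyses\\ of Right-Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
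\noindent Dobler and Pauly (2020) justified wild bootstrap inference on concordance effects in factorial survival designs with a fixed number $d$ of groups of comparable sizes $n_i$. We determine how far both restrictions can be lifted. After a bias correction of the bootstrap weights, the ANOVA-type test and its confidence ellipsoids are asymptotically exact as $\min_i n_i\to\infty$, uniformly over all contrast matrices and all distributions satisfying a positivity condition, if and only if
$$\textstyle\sum_i e^{-tn_i}\to0\ \text{ for all }t>0\qquad\text{and}\qquad \sum_i n_i-\max_i n_i=o(d^2\min_i n_i^2).$$
For groups of equal size $n$ this means $\log d=o(n)$. Without the correction, the type I error can tend to one as soon as $d/n^2\to\infty$. Sufficiency follows from finite-sample Gaussian and bootstrap approximations with dimension-free constants. We also show that the covariance matrix of the effect estimators has rank $d-1$, which validates the Wald-type test. Ties are allowed throughout.
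\end{abstract}

\section{Motivation and Introduction}

Survival studies with several crossed factors quickly produce many cells, particularly if one factor is a hospital, a region or a tumour subtype. The cell sizes then tend to differ widely, and a control group taken from a registry may be larger than all other groups together. Asymptotic theory for a few groups of comparable size says little about such designs.

Nonparametric tests for censored factorial data go back to \citet{AB97}, whose hypotheses concern distribution functions. \citet{DP20} based the analysis on effect parameters instead. Their concordance effects extend the two-sample parameter of \citet{Efron67}, see also \citet{DP18}, and the unweighted relative effects of \citet{BKPP17}. They proved a central limit theorem for the Kaplan--Meier plug-in estimator and the consistency of a wild bootstrap for an ANOVA-type statistic (Theorems~1 and~3 of the arXiv version). \citet{Emura24} carried the approach over to copula models for dependent censoring. Related procedures exist for medians \citep{DDP21}, cumulative hazards \citep{DGJP23} and restricted means \citep{Munko24}.

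This theory keeps the number of groups fixed. Rank tests for many factor levels were developed by \citet{WA04} and \citet{BL05}, but for complete observations and hypotheses about distribution functions. A second gap concerns the covariance matrix. \citet{DP20} set the Wald-type statistic aside because they could not ensure that the rank of its estimated covariance matrix converges. In recent work on Mann--Whitney effects for repeated measures, the corresponding rank condition is an assumption \citep{DKAS26}.

The present paper addresses both gaps for the model of \citet{DP20}. We replace their limit theorems by error bounds for every number of groups, every allocation and every contrast matrix, with no condition on eigenvalues. The bounds lead to a \emph{necessary and sufficient} condition on the sample sizes for uniformly valid inference. To cover this whole range of designs, the bootstrap weights have to be changed: the small bias of Greenwood's formula adds up over the groups and eventually invalidates the original test. We are not aware of earlier results for these effects under censoring that allow a growing number of groups or identify the admissible imbalance.

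The main new tool is a lower bound for the covariance matrix, obtained by applying Doeblin's contraction argument to a Markov chain on the set of groups. It also settles the rank question. The other tools have well-known origins. We use the martingale calculus for Kaplan--Meier integrals \citep{Gill80,EJ90,Akritas00}. Lindeberg's method is combined with the inequality of \citet{CW01} as in \citet{MOO10}; for resampling of quadratic forms in sample means of growing dimension see \citet{Pouzo15} and \citet{WX22}. One of our counterexamples uses a rare contamination in the manner of \citet{BS56}.

Section~\ref{sec:mod} contains the model, the covariance bound and the Gaussian approximation. The corrected variance estimator and the test statistics are treated in Section~\ref{sec:stat}, and the bootstrap in Section~\ref{sec:wbs}. Section~\ref{sec:sharp} characterizes the admissible designs, and Section~\ref{sec:dis} discusses the scope of the results. Proofs are collected in the Appendix.

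\section{The set-up}\label{sec:mod}

Let $d\ge2$ and $n_1,\dots,n_d\ge2$. The positive survival and censoring times
$$T_{ik}\sim S_i,\qquad C_{ik}\sim G_i\qquad(i=1,\dots,d,\ k=1,\dots,n_i)$$
are mutually independent, and their survival functions $S_i,G_i$ may have jumps. Following \citet{DP20}, we fix a horizon $\tau$ and replace $T_{ik}$ by $\min(T_{ik},\tau)$, so that $S_i(\tau)=0$. One observes $X_{ik}=\min(T_{ik},C_{ik})$ and $\delta_{ik}=1\{T_{ik}\le C_{ik}\}$. For $\eps\in(0,\frac12]$, let $\Pe$ be the class of all such models with
\begin{equation}\label{eq:pos}
P(X_{i1}=\tau)\ge\eps\quad\text{and}\quad P(T_{i1}<\tau)\ge\eps\qquad(i=1,\dots,d).
\end{equation}
The first inequality is the usual positivity condition for weak convergence of the Kaplan--Meier estimator on $[0,\tau]$. The second excludes groups without events; these are covered by Remark~\ref{rem:inactive}.

Write $F_i=1-S_i$, and let $\Lambda_i$ be the cumulative hazard function. For a right-continuous function $f$, let $f_-$ be its left-continuous version, $\Delta f=f-f_-$ and $f^\pm=(f+f_-)/2$. The \emph{concordance effects} are
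$$p_i=\frac1d\sum_{j=1}^d\int F_j^\pm\dd F_i,\qquad \bs p=(p_1,\dots,p_d)'.$$
Put $N_{ik}(t)=1\{X_{ik}\le t,\ X_{ik}<\tau,\ \delta_{ik}=1\}$, $N_i=\sum_kN_{ik}$ and $Y_i(t)=\sum_k1\{X_{ik}\ge t\}$. Quotients with denominator zero are read as zero. The Kaplan--Meier estimator is $\wh S_i(t)=\prod_{u\le t}(1-\Delta N_i(u)/Y_i(u))$ for $t<\tau$, with $\wh S_i(\tau)=0$. Substituting $\wh F_i=1-\wh S_i$ for $F_i$ defines $\wh{\bs p}$.

Let $U_i=\wh F_i-F_i$, and let $\bs e_1,\dots,\bs e_d$ be the unit vectors. Since $\int F^\pm\dd H+\int H^\pm\dd F=1$ for any two distribution functions, we have the exact expansion
\begin{gather}
\wh{\bs p}-\bs p=\sum_{i}\int\bs h_i\dd U_i+\frac1d\sum_{i<j}(\bs e_i-\bs e_j)\int U_j^\pm\dd U_i,\label{eq:exp}\\
\bs h_i(t)=\frac1d\sum_j(\bs e_i-\bs e_j)\{F_j^\pm(t)-F_j^\pm(\tau)\}.\notag
\end{gather}
The first-order covariance matrix $\bs V_0$ of $\wh{\bs p}$ is given by $\bs c'\bs V_0\bs c=\sum_i\sigma_i^2(\bs c'\bs h_i)/n_i$, where
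$$\sigma_i^2(f)=\int_{(0,\tau)}\frac{(\gamma_if)^2}{S_iG_{i-}}\dd\Lambda_i,\qquad \gamma_if(u)=\int_{(u,\tau]}\{f(u)-f(v)\}\dd F_i(v).$$
Set $N=\sum_in_i$, $\nmin=\min_in_i$ and $M=N-\max_in_i$. Covariance matrices are not multiplied by $N$ in this paper. The letter $K$ denotes constants that depend only on $\eps$ and, for the bootstrap, on the fourth moment of the multipliers.

Our first result shows that no contrast can have a very small variance.

\begin{lemma}\label{lem:V}
For $P\in\Pe$, $\bs c\in\R^d$ and $i=1,\dots,d$,
$$\min_{t\in\R}\sum_j|c_j-t|\le K\sqrt M\,(\bs c'\bs V_0\bs c)^{1/2},\qquad
\frac1d\sum_j|c_i-c_j|\le K\Big(\sqrt{n_i}+\frac{\sqrt M}d\Big)(\bs c'\bs V_0\bs c)^{1/2}.$$
In particular, the kernel of $\bs V_0$ is spanned by $\bs1_d=(1,\dots,1)'$, and $\rank\bs V_0=d-1$.
\end{lemma}

The design will enter our bounds only through
\begin{equation}\label{eq:eta}
\eta=\rho+\beta,\qquad \rho=\frac1{\sqrt{\nmin}}+\frac{\sqrt M}{d\,\nmin},\qquad \beta=\sum_{i=1}^de^{-\eps n_i/8}.
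\end{equation}
Here $\rho$ controls the influence of one subject on any standardized contrast, and $\beta$ controls the accumulated Kaplan--Meier bias. Let $\bs V_N=\cov(\wh{\bs p})$, and let $\bs Z_N$ be a centred normal vector with covariance matrix $\bs V_N$.

\begin{thm}\label{thm:clt}
For every design and every $P\in\Pe$,
$$\sup_q\big|P\{q(\wh{\bs p}-\bs p)\le0\}-P\{q(\bs Z_N)\le0\}\big|\le K\eta^{1/7},$$
where $q$ ranges over all polynomials on $\R^d$ of degree at most two. If $\eta\le1$, then also $|\bs c'(\bs V_N-\bs V_0)\bs c|\le K\eta\,\bs c'\bs V_0\bs c$ for all $\bs c$.
\end{thm}

The supremum includes all half-spaces and all ellipsoids. If $d$ and the distributions are fixed and each $n_i/N$ has a positive limit, then $\eta=O(N^{-1/2})$ and $N\bs V_0$ converges. The Cram\'er--Wold device then gives the central limit theorem of \citet{DP20}.

\section{Choice of Test Statistic}\label{sec:stat}

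We consider $H_0^p(\bs C):\bs C\bs p=\bs0$, where $\bs C\bs1_d=\bs0$ and $r=\rank\bs C\ge1$. A quadratic form with $r$ degrees of freedom has relative fluctuations of order $r^{-1/2}$. For large $r$, a relative bias of order $1/\nmin$ in the variance estimator therefore matters. Greenwood's estimator $\wh S_i(s)\wh S_i(t)\int_0^{s\wedge t}\omega_{i,G}^2\dd N_i$ of $\cov(\wh S_i(s),\wh S_i(t))$ has such a bias. We replace its weights $\omega_{i,G}\ge0$ by $\omega_i\ge0$, where
\begin{gather}
\omega_{i,G}^2=\frac1{Y_i(Y_i-\Delta N_i)},\qquad \omega_i^2=\frac{\Pi_{i-}}{(Y_i-1)(Y_i-\Delta N_i)},\label{eq:weights}\\
\Pi_i(t)=\prod_{u\le t}\Big(1-\frac{\Delta N_i}{(Y_i-1)(Y_i-\Delta N_i)}(u)\Big).\notag
\end{gather}
Direct calculation gives $\Pi_i\in[0,1]$, $\int_0^t\omega_i^2\dd N_i=1-\Pi_i(t)$ and, for $t<\tau$ with $Y_i(t)\ge2$,
\begin{equation}\label{eq:pairs}
\wh S_i(t)^2\,\Pi_i(t)=\prod_{u\le t}\frac{(Y_i-\Delta N_i)(Y_i-\Delta N_i-1)}{Y_i(Y_i-1)}(u).
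\end{equation}
Thus $S_i(t)^2$ is estimated factor by factor from pairs of distinct subjects. This is the classical device for the variance of a product, cf.\ \citet{Goodman60}, and we claim no novelty for the idea.

Let $\wh\gamma_i$ and $\wh{\bs h}_i$ be the Kaplan--Meier plug-in versions of $\gamma_i$ and $\bs h_i$, and define
\begin{equation}\label{eq:Vhat}
\wh{\bs x}_{ik}=\int\omega_i\,\wh\gamma_i\wh{\bs h}_i\dd N_{ik},\qquad \wh{\bs V}_N=\sum_{i,k}\wh{\bs x}_{ik}\wh{\bs x}_{ik}'.
\end{equation}
With $\omega_{i,G}$ in place of $\omega_i$, this is the estimator of \citet{DP20} divided by $N$.

\begin{lemma}\label{lem:Vhat}
Let $P\in\Pe$.
\begin{itemize}
\item[a)] For every bounded measurable real function $f$,
$$\Big|E\int\omega_i^2(\wh\gamma_if)^2\dd N_i-\var\int f\dd\wh F_i\Big|\le Kn_i^{-2}e^{-\eps n_i/2}\int f^2\dd F_i.$$
For $\omega_{i,G}$ the same holds without the exponential factor.
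\item[b)] If each group has an observed event before $\tau$ and a subject at risk at $\tau$, then $\rank\wh{\bs V}_N=d-1$ and $\rank(\bs C\wh{\bs V}_N\bs C')=r$, for either choice of weights.
\end{itemize}
\end{lemma}

Part b) answers the rank question of \citet{DP20}. With $\bs T=\bs C'(\bs C\bs C')^+\bs C$, we may therefore consider both the ANOVA-type and the Wald-type statistic,
$$F_N(\bs T)=\frac{(\wh{\bs p}-\bs p)'\bs T(\wh{\bs p}-\bs p)}{\tr(\bs T\wh{\bs V}_N)},\qquad
Q_N(\bs C)=(\wh{\bs p}-\bs p)'\bs C'(\bs C\wh{\bs V}_N\bs C')^+\bs C(\wh{\bs p}-\bs p).$$
The unknown $\bs p$ drops out of both under $H_0^p(\bs C)$.

\begin{thm}\label{thm:stat}
Let $P\in\Pe$ and $\chi_N=\bs Z_N'\bs T\bs Z_N/\tr(\bs T\bs V_N)$.
\begin{itemize}
\item[a)] $\sup_x|P\{F_N(\bs T)\le x\}-P(\chi_N\le x)|\le K\eta^{1/7}$.
\item[b)] Along every sequence of designs, models and contrast matrices with $\eps$ fixed and $r\eta\to0$,
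$$\sup_x|P\{Q_N(\bs C)\le x\}-P(\chi^2_r\le x)|\to0.$$
\end{itemize}
\end{thm}

The Wald-type test thus needs no resampling when $r$ is moderate. Part a) places no restriction on $r$, but the law of $\chi_N$ is unknown and has to be estimated.

\section{Inference via Multiplier Bootstrap}\label{sec:wbs}

Let the multipliers $\xi_{ik}$ be i.i.d.\ and independent of the data, with a fixed law of mean zero, variance one and finite fourth moment. Define
$$\bs p^*=\sum_{i,k}\xi_{ik}\wh{\bs x}_{ik},\qquad \bs V_N^*=\sum_{i,k}\xi_{ik}^2\wh{\bs x}_{ik}\wh{\bs x}_{ik}',\qquad F_N^*(\bs T)=\frac{\bs p^{*\prime}\bs T\bs p^*}{\tr(\bs T\bs V_N^*)}.$$
Apart from the weights, this is the procedure of \citet{DP20}, which builds on the adjustment for ties of \citet{Dobler17}. We write $P^*$ for probability given the data.

\begin{thm}\label{thm:wbs}
For every design, every contrast matrix and every $P\in\Pe$, whether or not $H_0^p(\bs C)$ holds,
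$$E\sup_x\big|P^*\{F_N^*(\bs T)\le x\}-P\{F_N(\bs T)\le x\}\big|\le K\eta^{1/7}.$$
For the original procedure with weights $\omega_{i,G}$, this bound and Theorem~\ref{thm:stat}a) hold with $\eta+\sqrt r/\nmin$ in place of $\eta$, and Theorem~\ref{thm:stat}b) holds unchanged.
\end{thm}

For $\alpha\in(0,1)$, let $c^*_{N,\alpha}$ be the conditional $(1-\alpha)$-quantile of $F_N^*(\bs T)$. The confidence ellipsoid and the test are
$$CE=\big\{\bs v\in\bs C\R^d:(\bs C\wh{\bs p}-\bs v)'(\bs C\bs C')^+(\bs C\wh{\bs p}-\bs v)\le c^*_{N,\alpha}\tr(\bs T\wh{\bs V}_N)\big\},\qquad \varphi_N=1\{\bs0\notin CE\}.$$

\begin{cor}\label{cor:test}
Let $P\in\Pe$.
\begin{itemize}
\item[a)] $|P(\bs C\bs p\in CE)-(1-\alpha)|\le K\eta^{1/14}$. In particular, $|E\varphi_N-\alpha|\le K\eta^{1/14}$ under $H_0^p(\bs C)$.
\item[b)] If $\eps$ and $\alpha$ are fixed, $\eta\to0$ and $\bs p'\bs T\bs p/\{\tr(\bs T\bs V_N\bs T\bs V_N)\}^{1/2}\to\infty$, then $E\varphi_N\to1$.
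\end{itemize}
\end{cor}

\begin{rem}\label{rem:inactive}
Suppose that some groups have $P(T_{i1}<\tau)=0$ and the others satisfy \eqref{eq:pos}. Theorems~\ref{thm:clt}--\ref{thm:wbs} and Corollary~\ref{cor:test} then remain true with $N$ in place of $M$ and with $r=\rank(\bs C\bs V_0\bs C')$, provided that $r\ge1$; see Appendix~\ref{app:inactive}. The results therefore cover every fixed model in which each group has a positive probability of being at risk at $\tau$.
\end{rem}

\section{Behaviour in Large and Unbalanced Designs}\label{sec:sharp}

We now show that the requirement $\eta\to0$ cannot be weakened. All limits refer to a sequence of designs $(d;n_1,\dots,n_d)$ in which $d$ may vary freely.

\begin{thm}\label{thm:iff}
If $\nmin\to\infty$, the following statements are equivalent.
\begin{itemize}
\item[(i)] The designs satisfy
$$\text{\rm(D1)}\quad\sum_{i=1}^de^{-tn_i}\to0\ \text{ for all }t>0,\qquad\quad\text{\rm(D2)}\quad\frac{N-\max_in_i}{d^2\,\nmin^2}\to0.$$
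\item[(ii)] For all $\eps$ and $\alpha$, $\ \sup_{\bs C}\sup_{P\in\Pe}|P(\bs C\bs p\in CE)-(1-\alpha)|\to0$.
\item[(iii)] For all $\eps$ and $\alpha$, $\ \limsup\,\sup\{E\varphi_N:P\in\Pe,\ \rank\bs C=1,\ \bs C\bs p=\bs0\}\le\alpha$.
\end{itemize}
If {\rm(D1)} fails or the ratio in {\rm(D2)} is unbounded, then there is an $\eps$ for which the upper limit in (iii) equals one for every $\alpha$.
\end{thm}

Hence a design that permits valid tests of all single contrasts also permits valid tests of all hypotheses of any rank. For fixed $d$, (D1) is automatic, and (D2) says that the \emph{second} largest sample size is $o(\nmin^2)$. The largest group is unrestricted. For equal sample sizes $n$, (D2) is automatic, and (D1) says that $\log d=o(n)$.

The original weights do not reach this range, and the term $\sqrt r/\nmin$ in Theorem~\ref{thm:wbs} marks the point at which they fail. Let $\Phi$ be the standard normal distribution function.

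\begin{cor}\label{cor:green}
Let $n_i=n\to\infty$, $\log d=o(n)$ and $d/n^2\to\lambda\in[0,\infty]$. Suppose that all groups have the same survival function, that there is no censoring and that \eqref{eq:pos} holds for a fixed $\eps$. Then the test of $p_1=\dots=p_d$ with weights $\omega_{i,G}$ has limiting rejection probability $\Phi\big(\Phi^{-1}(\alpha)+\sqrt{\lambda/2}\big)$, whereas $E\varphi_N\to\alpha$.
\end{cor}

For $\alpha=5\%$ and $d=n^2$, the limiting type I error of the original test is about $17\%$.

\section{Discussion}\label{sec:dis}

Inference on concordance effects needs neither a fixed number of groups nor comparable sample sizes. With the weights $\omega_i$ of \eqref{eq:weights}, which cost one cumulative product per group, conditions (D1) and (D2) describe exactly when the wild bootstrap is uniformly valid. No assumption on the covariance matrix is needed, because the common atom at $\tau$ forces it to have the largest possible rank.

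The necessity statement concerns this procedure and uniform validity over $\Pe$. It does not exclude validity at a particular model outside (D1) and (D2). The exponents $1/7$ and $1/14$ and the condition $r\eta\to0$ for the Wald-type test are not claimed to be optimal. The constants deteriorate as $\eps\to0$, so horizons at which the probability of being at risk vanishes are not covered. Finally, the results are theoretical, and the effect of the correction in small samples remains to be examined by simulation.

\appendix
\section*{Appendix}
\section{Proofs}

We write $x\lesssim y$ for $x\le Ky$. The Euclidean, Hilbert--Schmidt and operator norms are $|\cdot|$, $\|\cdot\|_\HS$ and $\|\cdot\|_\op$, and $\preceq$ is the positive semidefinite order. For a function $f$ attached to group $i$, $\|f\|_m$ is its norm in $L^m(F_i)$. For a vector-valued function $h$, let $[h]$ be the supremum over unit vectors $\bs u$ of the total variation of $\bs u'h$ on $(0,\tau]$. We begin with two auxiliary lemmas.

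\subsection*{Moment bounds for one group}

Fix a group and drop its index. Let $N_\bullet=\sum_kN_k$, $J=1\{Y>0\}$ and $y=S_-G_-$. In the filtration generated by the observations, $M_\bullet=N_\bullet-\int Y\dd\Lambda$ is a martingale on $[0,\tau)$ with predictable variation $\int Y(1-\Delta\Lambda)\dd\Lambda$. At an atom $u$ of $\Lambda$, $\Delta N_\bullet(u)$ is binomial with parameters $Y(u)$ and $\Delta\Lambda(u)$ given the past \citep{Gill80}. Integrals with respect to $\Lambda$, $N_\bullet$ and $M_\bullet$ extend over $(0,\tau)$. On this interval $SG_-\ge\eps$ and $\mathrm d\Lambda\le\mathrm dF/\eps$.

For bounded measurable, possibly vector-valued functions $f$ and $h$, put
$$a(f)=\int f\dd U,\qquad \ell(f)=\frac1n\int\frac{\gamma f}{SG_-}\dd M_\bullet,\qquad \wh\Sigma(h,f)=\int\omega^2\,\wh\gamma h\cdot\wh\gamma f\dd N_\bullet.$$
In $\wh\Sigma(h,f)$, either $f$ is real or the dot is the inner product. For real $f$, $\ell(f)$ is a mean of $n$ centred i.i.d.\ variables and has variance $\sigma^2(f)/n$. None of these quantities changes when a constant is added to $f$. As $|f(\tau)|\lesssim\|f\|_1$, we may assume $f(\tau)=0$ when proving upper bounds.

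Duhamel's equation states that $U(t)=S(t)\int_0^t(\wh S_-/S)\,(J\dd N_\bullet/Y-\mathrm d\Lambda)$ for $t<\tau$. Together with Fubini's theorem it gives
\begin{equation}\label{eq:duhamel}
a(f)=\int\frac{\gamma f}S\,\frac{\wh S_-J}Y\dd M_\bullet-\int\frac{\gamma f}S\,\wh S_-(1-J)\dd\Lambda.
\end{equation}

\begin{lemma}\label{lem:one}
Let $m\in\{2,4\}$.
\begin{itemize}
\item[a)] We have $E\sup|U|^2\lesssim1/n$, $\ |Ea(f)|\lesssim e^{-\eps n}\|f\|_1$, and
$$E|\ell(f)|^m\lesssim n^{-m/2}\|f\|_m^m,\qquad E|a(f)-\ell(f)|^m\lesssim n^{-m}\|f\|_m^m.$$
\item[b)] For either choice of weights, $E|\wh\Sigma(h,f)-E\wh\Sigma(h,f)|^2\lesssim n^{-3}[h]^2\|f\|_2^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal E=\{Y(\tau)\ge\max(2,n\eps/2)\}$ and
$$D=n^{-1}+\sup|Y/n-y|+n^{-1}\sup|N_\bullet-EN_\bullet|+n^21_{\mathcal E^c}.$$
The Dvoretzky--Kiefer--Wolfowitz and Chernoff inequalities, applied to subjects $2,\dots,n$, give
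\begin{equation}\label{eq:Dmom}
E(D^m\mid X_1,\delta_1)\lesssim n^{-m/2}.
\end{equation}
With $v=1/(ySG_-)$, we claim that on $(0,\tau)$
\begin{equation}\label{eq:Dbound}
|U|+|\wh S_-J-S_-|+|n\wh S_-J/Y-1/G_-|+|n^2\omega^2-v|\lesssim D.
\end{equation}
Off $\mathcal E$ this is clear, since $\omega\le1$. On $\mathcal E$, the difference between the Nelson--Aalen estimator and $\Lambda$ is
$$n^{-1}\int_0^t(n/Y-1/y)\dd N_\bullet+n^{-1}\int_0^ty^{-1}\dd(N_\bullet-EN_\bullet).$$
This is $O(D)$, by partial integration in the second term. Since $\wh S_-/S$ has total variation $O(1)$, partial integration in Duhamel's equation gives $|U|\lesssim D$. Moreover, $Y/n$ and $(Y-\Delta N_\bullet)/n$ are at least $\eps/2$ and within $3D$ of $y$ and $SG_-$, respectively, and $1-\Pi\lesssim1/n$. This proves \eqref{eq:Dbound} for both choices of weights.

Next, for bounded predictable real $H$,
\begin{equation}\label{eq:ros}
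E\sup_{t<\tau}\Big|\int_0^tH\dd M_\bullet\Big|^m\lesssim n^{m/2}\int E|H|^m\dd\Lambda.
\end{equation}
For $m=2$ this follows from Doob's inequality. For $m=4$, apply the Burkholder--Rosenthal inequality $E\sup Z^4\lesssim E\langle Z\rangle_{\tau-}^2+E\sum(\Delta Z)^4$ to $Z=\int H\dd M_\bullet$. We have $\langle Z\rangle_{\tau-}^2\le n^2\Lambda(\tau-)\int H^4\dd\Lambda$. Outside the atoms of $\Lambda$, the jumps of $M_\bullet$ have size one. At an atom, the conditional fourth moment of $\Delta M_\bullet$ is at most $3(n\Delta\Lambda)^2+n\Delta\Lambda$. Hence $E\sum(\Delta Z)^4\le4n^2\int EH^4\dd\Lambda$.

a) The first bound follows from \eqref{eq:Dmom} and \eqref{eq:Dbound}. Since $|\gamma f|\le|f|+\|f\|_1$, the last term of \eqref{eq:duhamel} is bounded by $K\|f\|_11\{Y(\tau)=0\}$, and $P\{Y(\tau)=0\}\le e^{-\eps n}$. This gives the bias bound. For real $f$, the other two bounds now follow from \eqref{eq:ros} with $H=\gamma f/(nSG_-)$ and with $H=(\gamma f/S)\{\wh S_-J/Y-1/(nG_-)\}$, where the latter satisfies $|H|\lesssim|\gamma f|D/n$. For vector-valued $f$, apply them to $\bs z'f$ and integrate over a standard normal vector $\bs z$.

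b) Let $f(\tau)=0$, $\bar f=n^{-1}\int|f|\dd N_\bullet$ and $R_f=\sup_{t<\tau}|\int_0^tf\dd U|$. On $(0,\tau)$,
$$\mathrm dU=(\wh S_-J/Y)\dd M_\bullet+(\wh S_-J-S_-)\dd\Lambda.$$
So \eqref{eq:Dmom}--\eqref{eq:ros}, applied coordinatewise, give $ER_f^2\lesssim\|f\|_2^2/n$. From \eqref{eq:Dbound}, with partial integration of each $\bs u'h$ for the second bound, we obtain
$$|\gamma h|\le[h],\quad|\wh\gamma h-\gamma h|\lesssim[h]D,\quad|\wh\gamma f|\lesssim|f|+(1+D)\bar f,\quad|\wh\gamma f-\gamma f|\lesssim D|f|+R_f.$$
Also $|\wh\gamma h|\le[h]$. Put $\Sigma^\circ=n^{-2}\int v\,\gamma h\cdot\gamma f\dd N_\bullet$, and decompose
$$n^2\omega^2\,\wh\gamma h\cdot\wh\gamma f-v\,\gamma h\cdot\gamma f=(n^2\omega^2\wh\gamma h-v\gamma h)\cdot\wh\gamma f+v\gamma h\cdot(\wh\gamma f-\gamma f).$$
It follows that
$$n|\wh\Sigma(h,f)-\Sigma^\circ|\lesssim[h]\{D(1+D)\bar f+R_f\}.$$
By Jensen's inequality, symmetry and \eqref{eq:Dmom},
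$$E\{D^2(1+D)^2\bar f^2\}\le E\Big\{D^2(1+D)^2\int|f|^2\dd N_1\Big\}\lesssim\|f\|_2^2/n.$$
Finally, $\Sigma^\circ$ is a sum of $n$ i.i.d.\ terms, each with second moment at most $Kn^{-4}[h]^2\|f\|_2^2$.
\end{proof}

\subsection*{An invariance principle}

Let $d_3(X,Y)=\sup_\phi|E\phi(X)-E\phi(Y)|$, where $\phi$ and its first three derivatives are bounded by one. Note that $d_3(X,Y)\le E|X-Y|$. Let $\bs Z$ be standard normal, and call
$$q(\bs x)=\bs x'\bs A\bs x+\bs b'\bs x$$
\emph{normalized} if $\bs A$ is symmetric and $\|\bs A\|_\HS^2+|\bs b|^2=1$. Then $1\le\var q(\bs Z)\le2$.

By \citet[Theorem~8]{CW01}, every nonzero polynomial $g$ of degree at most two satisfies $P\{|g(\bs Z)|\le s(Eg(\bs Z)^2)^{1/2}\}\le K\sqrt s$ with an absolute constant. Hence
\begin{equation}\label{eq:CW}
\sup_xP\{|q(\bs Z)-x|\le s\}\lesssim\sqrt s
\end{equation}
for normalized $q$. Let $\zeta$ be $q(\bs Z)$ plus a constant. Smoothing the indicator of a half-line over a length $s\le1$ bounds the Kolmogorov distance of any $X$ from $\zeta$ by $K\{s^{-3}d_3(X,\zeta)+\sqrt s\}$. Optimizing over $s$ gives
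\begin{equation}\label{eq:smooth}
\sup_x|P(X\le x)-P(\zeta\le x)|\lesssim d_3(X,\zeta)^{1/7}.
\end{equation}

\begin{lemma}\label{lem:lind}
Let $q$ be normalized. Let $\bs y_k$ be finitely many independent centred vectors with finite fourth moments and
\begin{equation}\label{eq:L}
E\{|\bs y_k|^2(\bs u'\bs y_k)^2\}\le\varrho^2E(\bs u'\bs y_k)^2\qquad\text{for all }\bs u\text{ and }k.
\end{equation}
Put $\bs\Sigma=\sum_k\cov\bs y_k$ and $\varDelta=\|(\bs\Sigma-\bs I)\bs A\|_\HS+|(\bs\Sigma-\bs I)\bs b|$. Then, with absolute constants,
\begin{align*}
d_3\big(q(\bs\Sigma^{1/2}\bs Z)-\tr(\bs A\bs\Sigma),\ q(\bs Z)-\tr\bs A\big)&\lesssim\varDelta,\\
d_3\big(q(\textstyle\sum_k\bs y_k)-\tr(\bs A\bs\Sigma),\ q(\bs Z)-\tr\bs A\big)&\lesssim\varrho+\varDelta.
\end{align*}
\end{lemma}

\begin{proof}
We may assume $\varrho,\varDelta\le1$. Let $\bs J$ be either $\bs\Sigma$ or the matrix obtained from $\bs\Sigma$ by raising all eigenvalues below one to one. Then $\bs B=\bs J^{1/2}-\bs I$ satisfies $\bs B^2\preceq(\bs\Sigma-\bs I)^2$ and $\bs B^4\preceq(\bs\Sigma-\bs I)^2$. Since $\|\bs B\bs A\bs B\|_\HS\le\|\bs B^2\bs A\|_\HS$, we get
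$$\|\bs J^{1/2}\bs A\bs J^{1/2}-\bs A\|_\HS+|\bs J^{1/2}\bs b-\bs b|\le3\varDelta.$$
With $\bs J=\bs\Sigma$, this bounds the $L^2$ distance of the two variables in the first assertion by $K\varDelta$.

It remains to compare $q(\sum_k\bs y_k)$ with $q(\bs\Sigma^{1/2}\bs Z)$. Take the second choice of $\bs J$, and replace $\bs y_k$ by $\bs J^{-1/2}\bs y_k$ and $q$ by $q(\bs J^{1/2}\,\cdot)$. This preserves \eqref{eq:L}, and afterwards $\bs\Sigma\preceq\bs I$ and $\|\bs A\|_\HS+|\bs b|\le5$. Summing \eqref{eq:L} over a basis shows that $E|\bs y_k|^2\le\varrho^2$. A centred normal vector with the covariance of $\bs y_k$ therefore satisfies \eqref{eq:L} with $3\varrho^2$.

Exchange the $\bs y_k$ for independent normal vectors of this kind, one at a time. At step $k$, let $\bs w$ be the sum of the other vectors and let $\bs y$ be either version of the $k$th. Then $q(\bs w+\bs y)=q(\bs w)+l_k+m_k$, with $l_k=(2\bs A\bs w+\bs b)'\bs y$ and $m_k=\bs y'\bs A\bs y$. With $\phi$ and its derivatives evaluated at $q(\bs w)$,
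$$\phi(q(\bs w+\bs y))=\phi+(l_k+m_k)\phi'+\tfrac12l_k^2\phi''+O(|l_k|^3+|l_km_k|+m_k^2).$$
The explicit terms have the same expectation for both versions. Let $\nu_k=E|\bs A\bs y_k|^2+E(\bs b'\bs y_k)^2$, so that $\sum_k\nu_k\lesssim1$. Independence and \eqref{eq:L} give $E(\bs u'\bs w)^2\le|\bs u|^2$ and $E(\bs u'\bs w)^4\le6|\bs u|^4$. Conditioning on $\bs y$ and using \eqref{eq:L} again, we obtain
$$El_k^2\lesssim\nu_k,\qquad El_k^4+Em_k^2\lesssim E\big[|\bs y|^2\{|\bs A\bs y|^2+(\bs b'\bs y)^2\}\big]\lesssim\varrho^2\nu_k.$$
By the Cauchy--Schwarz inequality, step $k$ contributes at most $K\varrho\nu_k$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:V}}

Let $f$ be real with $f(\tau)=0$. Formula \eqref{eq:duhamel} is also valid for a single uncensored observation, and its last term then vanishes. This shows that $\sigma_i^2(f)=\var f(T_{i1})$ without censoring. Censoring can only increase $\sigma_i^2(f)$. Moreover, $\{Ef(T_{i1})\}^2\le(1-\eps)\|f\|_2^2$, because $f$ vanishes on a set of probability at least $\eps$. Thus
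\begin{equation}\label{eq:lower}
\sigma_i^2(f)\ge\eps\|f\|_2^2.
\end{equation}

The atom of $F_j$ at $\tau$ implies that
$$g_{ij}=E\{F_j^\pm(\tau)-F_j^\pm(T_{i1})\mid T_{i1}<\tau\}\in[\eps/2,1].$$
Put $z_i=d^{-1}\sum_jg_{ij}(c_i-c_j)=-E\{\bs c'\bs h_i(T_{i1})\mid T_{i1}<\tau\}$. By Jensen's inequality and \eqref{eq:pos}, $z_i^2\le\|\bs c'\bs h_i\|_2^2/\eps$. So \eqref{eq:lower} yields
\begin{equation}\label{eq:z}
\sum_iz_i^2/n_i\le\eps^{-2}\,\bs c'\bs V_0\bs c.
\end{equation}

We have $\bs z=\bs c-\bs R\bs c$, where $\bs R$ is the stochastic matrix with off-diagonal entries $g_{ij}/d$. All entries of $\bs R$ are at least $\eps/(2d)$. Its stationary distribution $\bs\pi$ satisfies $\pi_j\sum_kg_{jk}=\sum_i\pi_ig_{ij}$. Hence $\eps/(2d)\le\pi_j\le2/(\eps d)$, and $R_{ij}\ge\theta\pi_j$ with $\theta=\eps^2/4$. The assertions are invariant under adding a constant to $\bs c$, so assume $\bs\pi'\bs c=0$. Then
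$$\sum_i\pi_i|(\bs R\bs c)_i|\le\sum_{i,j}\pi_i(R_{ij}-\theta\pi_j)|c_j|=(1-\theta)\sum_j\pi_j|c_j|,$$
and therefore $\theta\sum_j\pi_j|c_j|\le\sum_i\pi_i|z_i|$.

Let $i_0$ be a largest group. Since $\bs\pi'\bs z=0$, the term $\pi_{i_0}|z_{i_0}|$ is at most the sum of the others. By the Cauchy--Schwarz inequality and \eqref{eq:z},
$$\sum_j|c_j|\lesssim\sum_{i\ne i_0}|z_i|\lesssim\sqrt M\,(\bs c'\bs V_0\bs c)^{1/2}.$$
This is the first inequality. The second follows from it, from \eqref{eq:z}, and from $\frac\eps2|c_i|\le|z_i|+d^{-1}\sum_j|c_j|$. Finally, $\bs1_d'\bs h_i=0$ gives $\bs V_0\bs1_d=\bs0$.\qed

\subsection*{Proof of Theorem~\ref{thm:clt}}

We may assume $\eta\le1$.

\emph{Step 1: standardization.} The vectors $\wh{\bs p}-\bs p$, $\bs Z_N$, $\bs h_i$, $\wh{\bs h}_i$ and $\bs e_i-\bs e_j$ lie in $\mathcal L=\{\bs x:\bs1_d'\bs x=0\}$. By Lemma~\ref{lem:V}, there are linear coordinates on $\mathcal L$ in which $\bs V_0=\bs I$. In this proof and in those of Theorems~\ref{thm:stat} and~\ref{thm:wbs} and Corollary~\ref{cor:test}, all vectors, matrices and norms refer to these coordinates. A linear functional of norm one is then an original contrast $\bs c$ with $\bs c'\bs V_0\bs c=1$.

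The total variation of $\bs c'\bs h_i$ is at most $d^{-1}\sum_j|c_i-c_j|$, and $|c_i-c_j|\le d^{-1}\sum_k(|c_i-c_k|+|c_j-c_k|)$. Also $\sqrt{n_i}+\sqrt M/d\le\rho\sqrt{n_i\nmin}$. Lemma~\ref{lem:V} thus gives
\begin{equation}\label{eq:lev}
\sup|\bs h_i|\le[\bs h_i]\lesssim\rho n_i,\qquad|\bs e_i-\bs e_j|\lesssim\rho\sqrt{n_in_j}.
\end{equation}
Applying \eqref{eq:lower} to each row of an arbitrary matrix $\bs B$ gives
\begin{equation}\label{eq:frame}
\sum_in_i^{-1}\|\bs B\bs h_i\|_2^2\lesssim\|\bs B\|_\HS^2.
\end{equation}
Put $\bs a_i=a_i(\bs h_i)-Ea_i(\bs h_i)$, $\bs l_i=\ell_i(\bs h_i)$, $\bs r_i=\bs a_i-\bs l_i$, $\bs W=\sum_i\bs a_i$ and $\bs L=\sum_i\bs l_i$. Then $\cov\bs L=\bs I$. By Lemma~\ref{lem:one}a) and \eqref{eq:frame},
\begin{equation}\label{eq:covW}
\sum_i\cov\bs r_i\preceq K\nmin^{-1}\bs I,\qquad\text{and hence}\qquad\|\cov\bs W-\bs I\|_\op\lesssim\rho.
\end{equation}

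\emph{Step 2: bias and terms involving two groups.} We show that
\begin{equation}\label{eq:rem}
E|\wh{\bs p}-\bs p-\bs W|^2\lesssim\eta^2.
\end{equation}
Let $\beta_1=\sum_j\sqrt{n_j}e^{-\eps n_j}\lesssim\beta$. For a unit vector $\bs u$, \eqref{eq:frame} gives $\|\bs u'\bs h_i\|_2\lesssim\sqrt{n_i}$. So $|\sum_iEa_i(\bs h_i)|\lesssim\beta_1$ by Lemma~\ref{lem:one}a).

Now let $\theta_{ij}=\int U_j^\pm\dd U_i=-\theta_{ji}$ for $i\ne j$. Lemma~\ref{lem:one}a) gives $\sup|EU_j^\pm|\lesssim e^{-\eps n_j}$. Applying that lemma in group $i$ to $U_j^\pm$, conditionally on group $j$, and to $EU_j^\pm$, we find
$$E\theta_{ij}^2\lesssim\frac1{n_in_j},\qquad E\{E(\theta_{ij}\mid\text{group }i)^2\}\lesssim\frac{e^{-2\eps n_j}}{n_i},\qquad|E\theta_{ij}|\lesssim e^{-\eps(n_i+n_j)}.$$
Consider the Hoeffding decomposition of the last sum in \eqref{eq:exp} with respect to the independent groups. By orthogonality and \eqref{eq:lev}, its parts of order two, one and zero have second moments at most $K\rho^2$, $K\rho^2\beta_1^2/d$ and $K\rho^2\beta_1^4/d^2$. This proves \eqref{eq:rem}.

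Since $E\bs W=\bs0$, \eqref{eq:rem} also holds with $E\wh{\bs p}$ in place of $\bs p$. With \eqref{eq:covW} this yields $\|\bs V_N-\bs I\|_\op\lesssim\eta$, the second assertion of the theorem.

Fix a normalized $q$, and put
$$\mu=\tr(\bs A\bs V_N),\qquad\zeta=q(\bs Z)-\tr\bs A+\mu.$$
For every $\bs x$ we have $|q(\bs W+\bs x)-q(\bs W)|\le(2|\bs A\bs W|+1)|\bs x|+|\bs x|^2$, and $E|\bs A\bs W|^2\lesssim1$. The two versions of \eqref{eq:rem} therefore give
\begin{equation}\label{eq:qW}
E|q(\wh{\bs p}-\bs p)-q(\bs W)|\lesssim\eta,\qquad|\tr(\bs A\cov\bs W)-\mu|\lesssim\eta.
\end{equation}

\emph{Step 3: nonlinearity within groups.} With $\psi_{ij}=\bs r_i'\bs A(\bs a_j+\bs l_j)$,
$$q(\bs W)-q(\bs L)=\sum_{i\ne j}\psi_{ij}+\sum_i\psi_{ii}+\sum_i\bs b'\bs r_i.$$
By \eqref{eq:covW}, the last sum has variance at most $K/\nmin$. Two terms of the first sum are uncorrelated unless they involve the same pair of groups. Its variance is therefore at most
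$$2\tr\Big\{\bs A\Big(\sum_i\cov\bs r_i\Big)\bs A\Big(\sum_j\cov(\bs a_j+\bs l_j)\Big)\Big\}\lesssim1/\nmin.$$
For the middle sum let $\bs B=(\bs A^2)^{1/4}$. Then $|\psi_{ii}|\le|\bs B\bs r_i|\,|\bs B(\bs a_i+\bs l_i)|$ and $|\bs B\bs h_i|^4\le|\bs h_i|^2|\bs A\bs h_i|^2$. Independence, Lemma~\ref{lem:one}a) with $m=4$, \eqref{eq:lev} and \eqref{eq:frame} give
$$\var\sum_i\psi_{ii}\lesssim\sum_in_i^{-3}\|\bs B\bs h_i\|_4^4\lesssim\rho^2\sum_in_i^{-1}\|\bs A\bs h_i\|_2^2\lesssim\rho^2.$$
So $q(\bs W)-q(\bs L)$ has variance at most $K\rho^2$. Its mean is $\tr(\bs A\cov\bs W)-\tr\bs A$.

\emph{Step 4: conclusion.} The vector $\bs L$ is a sum of $N$ independent centred vectors, each of norm at most $K\rho$ by \eqref{eq:lev}. Lemma~\ref{lem:lind} with $\bs\Sigma=\bs I$, Step~3 and \eqref{eq:qW} give the first of the bounds
\begin{equation}\label{eq:d3}
d_3\big(q(\wh{\bs p}-\bs p),\zeta\big)\lesssim\eta,\qquad d_3\big(q(\bs Z_N),\zeta\big)\lesssim\eta.
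\end{equation}
The second follows from the first part of Lemma~\ref{lem:lind} with $\bs\Sigma=\bs V_N$. Every nonconstant polynomial of degree at most two on $\mathcal L$ is a positive multiple of a normalized one plus a constant. Hence \eqref{eq:smooth} completes the proof.\qed

\subsection*{Proof of Lemma~\ref{lem:Vhat}}

a) We use the one-group notation and assume $f(\tau)=0$. Let $\vartheta$ be the second largest of $X_1,\dots,X_n$, counted with multiplicity. It is a stopping time, and $Y(t)\ge2$ if and only if $t\le\vartheta$. For $t<\tau$ put
$$Z_1(t)=(\wh S/S)(t\wedge\vartheta),\qquad Z_2(t)=(\wh S^2\Pi/S^2)(t\wedge\vartheta)=Z_1(t)^2\,\Pi(t).$$
The last equality holds because $\Pi$ is constant after $\vartheta$. By Duhamel's equation, $Z_1$ is a bounded martingale with mean one.

The same is true of $Z_2$. Indeed, by \eqref{eq:pairs}, up to time $\vartheta$ the process $\wh S^2\Pi$ is the product-limit estimator for unordered pairs of subjects. Here a pair is at risk while both members are, and it has an event if at least one member has an event during that time. The number of such events has compensator $\int\binom Y2(2-\Delta\Lambda)\dd\Lambda$, and $(2-\Delta\Lambda)\dd\Lambda$ is the hazard measure of $S^2$. Duhamel's equation thus represents $Z_2-1$ as the integral of a bounded predictable process with respect to a martingale.

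Define the survival function $\wt S=SZ_1$ on $[0,\tau)$, with $\wt S(\tau)=0$. Define $\wt a$, $\wt\gamma$ and $\wt\Sigma$ by using $\wt F=1-\wt S$ in place of $\wh F$, keeping $\omega$. For $f_s=1_{(0,s]}$ we have $\wt\gamma f_s=\wt S(s)f_s$. So for $s\le t<\tau$,
$$E\wt\Sigma(f_s,f_t)=S(s)S(t)E\big[Z_1(s)Z_1(t)\{1-\Pi(s)\}\big]=S(s)S(t)\{EZ_1(s)^2-1\}=E\{\wt a(f_s)\wt a(f_t)\}.$$
Bilinearity and a monotone class argument give $E\wt\Sigma(f,f)=E\wt a(f)^2$ for all bounded measurable $f$.

If $Y(\tau)\ge2$, then $\wt F=\wh F$. In any case $\int|f|\dd\wh F$ and $\int|f|\dd\wt F$ are at most $K\Psi$, where $\Psi=\|f\|_1+\max_k\int|f|\dd N_k$. Since $\int\omega^2\dd N_\bullet\le1$, each of $a(f)^2$, $\wt a(f)^2$, $\wh\Sigma(f,f)$ and $\wt\Sigma(f,f)$ is at most $K\Psi^2$. Bounding the squared maximum by a sum of squares and conditioning on one subject gives
$$E[\Psi^21\{Y(\tau)\le1\}]\lesssim n\|f\|_2^2\,P\{\mathrm{Bin}(n-1,\eps)\le1\}\lesssim n^2e^{-\eps n}\|f\|_2^2.$$
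Together with $\{Ea(f)\}^2\lesssim e^{-2\eps n}\|f\|_2^2$, this proves the claim for $\omega$.

For Greenwood's weights, telescoping gives $\int\omega_G^2\dd N_\bullet\le1$. By the same conditioning and Chernoff's inequality, the contribution of $\mathcal E^c$ to either expectation is at most $Kn^{-2}\|f\|_2^2$. On $\mathcal E$ we have $|\omega^2-\omega_G^2|\lesssim n^{-3}$ and $|\wh\gamma f|\lesssim|f|+\bar f$. The two expectations thus differ by at most $Kn^{-2}\|f\|_2^2$.

b) Suppose that $\bs c'\wh{\bs V}_N\bs c=0$. Choose $i$ with maximal $c_i$, and let $u<\tau$ be the last event time of that group before $\tau$. As a subject remains at risk at $\tau$, the numbers $\wh S_i(u)$, $\omega_i(u)$ and $\omega_{i,G}(u)$ are positive. Hence
$$0=\wh\gamma_i(\bs c'\wh{\bs h}_i)(u)=-\frac{\wh S_i(u)}d\sum_j(c_i-c_j)\{\wh F_j^\pm(\tau)-\wh F_j^\pm(u)\}.$$
Every $\wh F_j$ has an atom at $\tau$, so each term in braces is positive. Therefore $\bs c$ is constant. Conversely, $\wh{\bs V}_N\bs1_d=\bs0$. The rows of $\bs C$ are orthogonal to $\bs1_d$, and both rank statements follow.\qed

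\subsection*{Proof of Theorems~\ref{thm:stat} and~\ref{thm:wbs}}

We treat both choices of weights together. Let $\bar\eta=\eta$ for $\omega_i$, and $\bar\eta=\eta+\sqrt r/\nmin$ for $\omega_{i,G}$. We may assume that $\bar\eta$ is below a small constant depending on $\eps$. In particular, $\nmin\ge4/\eps$.

In the standardized coordinates, the form $\bs x'\bs T\bs x$ is a positive multiple of a normalized $q(\bs x)=\bs x'\bs A\bs x$ with $\bs A\succeq\bs0$ of rank $r$. The multiple cancels in $F_N$, $F_N^*$ and $\chi_N$. Keep $\mu$ and $\zeta$ as above, and note that $\mu\ge\frac12\tr\bs A\ge\frac12$.

\emph{Step 1: the covariance estimator.} Let $\bs x_{ik}$ and $\wt{\bs V}$ be defined by \eqref{eq:Vhat} with $\bs h_i$ in place of $\wh{\bs h}_i$. The function
$$\wh{\bs h}_i-\bs h_i=\frac1d\sum_{j\ne i}(\bs e_i-\bs e_j)\{U_j^\pm-U_j^\pm(\tau)\}$$
is independent of group $i$. By \eqref{eq:lev} and Lemma~\ref{lem:one}a), its second moment at any time point is at most $Kd^{-2}\rho^2n_i(d+\beta_1^2)\lesssim\rho^2n_i/d$. Lemmas~\ref{lem:Vhat}a) and~\ref{lem:one}a) give $E\wh\Sigma_i(f,f)\lesssim\|f\|_2^2/n_i$. Applying this conditionally on the other groups yields
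\begin{equation}\label{eq:xx}
\sum_{i,k}E|\wh{\bs x}_{ik}-\bs x_{ik}|^2\lesssim\rho^2.
\end{equation}

By Lemma~\ref{lem:Vhat}a) and \eqref{eq:frame},
\begin{equation}\label{eq:biasV}
\|E\wt{\bs V}-\cov\bs W\|_\op\lesssim1/\nmin.
\end{equation}
The sums $\wt{\bs V}\bs u=\sum_i\wh\Sigma_i(\bs h_i,\bs u'\bs h_i)$ and $\tr(\bs A\wt{\bs V})=\sum_i\wh\Sigma_i(\bs h_i,\bs A\bs h_i)$ have independent terms. Lemma~\ref{lem:one}b), together with \eqref{eq:lev}--\eqref{eq:covW} and \eqref{eq:biasV}, therefore gives
\begin{equation}\label{eq:concV}
E|(\wt{\bs V}-\bs I)\bs u|^2\lesssim\rho^2|\bs u|^2,\qquad\var\tr(\bs A\wt{\bs V})\lesssim\rho^2.
\end{equation}
For Greenwood's weights, \eqref{eq:biasV} and $\tr\bs A\le\sqrt r$ bound $|\tr\{\bs A(E\wt{\bs V}-\cov\bs W)\}|$ by $K\sqrt r/\nmin$. For the corrected weights, Lemma~\ref{lem:Vhat}a), applied to the coordinates of $\bs A^{1/2}\bs h_i$, and \eqref{eq:lev} bound it by
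$$K\sum_in_i^{-2}e^{-\eps n_i/2}\|\bs A^{1/2}\bs h_i\|_2^2\lesssim\rho^2\sum_ie^{-\eps n_i/2}\le\beta.$$
This is the only place where the correction is needed. With \eqref{eq:qW} and \eqref{eq:concV}, we obtain in both cases
\begin{equation}\label{eq:tr}
E|\tr(\bs A\wt{\bs V})-\mu|\lesssim\bar\eta.
\end{equation}

\emph{Step 2: the bootstrap numerator.} Let $\mathcal E_0$ be the intersection of the events $\mathcal E$ over all groups. Chernoff's inequality gives $P(\mathcal E_0^c)\le\beta$. On $\mathcal E_0$ we have $|\bs x_{ik}|\lesssim[\bs h_i]/n_i\lesssim\rho$. Given such data, the summands of $\bs W^*=\sum_{i,k}\xi_{ik}\bs x_{ik}$ satisfy \eqref{eq:L} with $\varrho\lesssim\rho$ and $\bs\Sigma=\wt{\bs V}$. Applying \eqref{eq:concV} to the columns of $\bs A$ gives $E\varDelta\lesssim\rho$.

Moreover, $E|\bs p^*-\bs W^*|^2\lesssim\rho^2$ by \eqref{eq:xx}, and $E|\bs A\bs W^*|^2=\sum_{i,k}E|\bs A\bs x_{ik}|^2\lesssim1$. As in \eqref{eq:qW}, it follows that $E|q(\bs p^*)-q(\bs W^*)|\lesssim\rho$. Write $d_3^*$ for the distance computed from the conditional law given the data. Lemma~\ref{lem:lind} and \eqref{eq:tr} now show that
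\begin{equation}\label{eq:d3star}
E\,d_3^*\big(q(\bs p^*),\zeta\big)\lesssim\bar\eta.
\end{equation}

\emph{Step 3: studentization.} The Cauchy--Schwarz inequality and \eqref{eq:xx} give $\sum_{i,k}E|q(\wh{\bs x}_{ik})-q(\bs x_{ik})|\lesssim\rho$. Also
$$E\Big[1_{\mathcal E_0}\Big\{\sum_{i,k}(\xi_{ik}^2-1)q(\bs x_{ik})\Big\}^2\Big]\lesssim\rho^2\sum_{i,k}E|\bs A\bs x_{ik}|^2\lesssim\rho^2.$$
Let $(\mathsf Q,\mathsf t)$ be either $(q(\wh{\bs p}-\bs p),\tr(\bs A\wh{\bs V}_N))$ or $(q(\bs p^*),\tr(\bs A\bs V_N^*))$. By the last two bounds and \eqref{eq:tr}, $E(1_{\mathcal E_0}|\mathsf t-\mu|)\lesssim\bar\eta$. By \eqref{eq:qW}, \eqref{eq:tr} and Step~2, $E\mathsf Q\le\mu+K\bar\eta\lesssim\mu$. Outside an event of probability $K\bar\eta^{1/7}$, we therefore have $\mathsf Q\le\mu\bar\eta^{-1/7}$ and $|\mathsf t-\mu|\le\bar\eta^{3/7}\le\mu/2$. There, $\mathsf t>0$ and
$$|\mu\mathsf Q/\mathsf t-\mathsf Q|\le2\bar\eta^{2/7}.$$
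Combine this with \eqref{eq:CW}, \eqref{eq:smooth} and \eqref{eq:d3}. It follows that the laws of $\mu F_N(\bs T)$ and of $\mu\chi_N=q(\bs Z_N)$ are within Kolmogorov distance $K\bar\eta^{1/7}$ of the law of $\zeta$. By \eqref{eq:d3star} and Jensen's inequality, the same holds in expectation for the conditional law of $\mu F_N^*(\bs T)$. This proves Theorem~\ref{thm:stat}a) and the bounds in Theorem~\ref{thm:wbs}.

\emph{Step 4: the Wald-type statistic.} In the standardized coordinates write $\bs C=\bs B\bs O$, where $\bs B$ has full column rank $r$ and $\bs O\bs O'=\bs I_r$. Put $\bs y=\bs O(\wh{\bs p}-\bs p)$. Then $Q_N(\bs C)=\bs y'(\bs O\wh{\bs V}_N\bs O')^{-1}\bs y$ whenever the inverse exists. From \eqref{eq:xx}, \eqref{eq:concV} and $\sum_{i,k}E|\bs O\bs x_{ik}|^2\lesssim r$ we obtain
$$E\|\bs O\wh{\bs V}_N\bs O'-\bs I_r\|_\HS\lesssim\sqrt r\rho\to0.$$
As $E|\bs y|^2\lesssim r$, it follows that $\{Q_N(\bs C)-|\bs y|^2\}/\sqrt r=O_p(r\rho)=o_p(1)$. Now apply \eqref{eq:d3} with $\bs A=\bs O'\bs O/\sqrt r$, for which $|\mu-\tr\bs A|\lesssim\sqrt r\eta$. This gives $d_3(|\bs y|^2/\sqrt r,\chi_r^2/\sqrt r)\to0$. Hence also $d_3(Q_N(\bs C)/\sqrt r,\chi_r^2/\sqrt r)\to0$, and \eqref{eq:smooth} finishes the proof.\qed

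\subsection*{Proof of Corollary~\ref{cor:test}}

a) Again let $\eta$ be small. The distribution function $H$ of $\chi_N$ is then continuous. By Theorems~\ref{thm:stat} and~\ref{thm:wbs} and Markov's inequality, the conditional distribution function of $F_N^*(\bs T)$ is uniformly within $\eta^{1/14}$ of $H$, except with probability $K\eta^{1/14}$. On that event $|H(c^*_{N,\alpha})-(1-\alpha)|\le\eta^{1/14}$. By Theorem~\ref{thm:stat}a), $H(F_N(\bs T))$ is within Kolmogorov distance $K\eta^{1/7}$ of the uniform law. Finally, the events $\{\bs C\bs p\in CE\}$ and $\{F_N(\bs T)\le c^*_{N,\alpha}\}$ agree unless $\tr(\bs T\wh{\bs V}_N)=0$, which has probability at most $K\eta^{1/7}$ by Step~3 above.

b) Let $\bs\nu=\bs p-\frac12\bs1_d\in\mathcal L$, and let $q$ and $\bs A$ represent $\bs T$ as above. Since $\|\bs V_N-\bs I\|_\op\to0$, the assumption says that $q(\bs\nu)\to\infty$. The test rejects if
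$$q(\bs\nu)+2\bs\nu'\bs A(\wh{\bs p}-\bs p)+q(\wh{\bs p}-\bs p)>c^*_{N,\alpha}\tr(\bs A\wh{\bs V}_N).$$
The second term is $O_p(q(\bs\nu)^{1/2})$, because $\bs A^2\preceq\bs A$. As $\zeta$ has mean $\mu$ and variance two, the preceding proof shows that $q(\wh{\bs p}-\bs p)$, $\mu c^*_{N,\alpha}$ and $\tr(\bs A\wh{\bs V}_N)$ are all $\mu+O_p(1)$. Since $\mu\ge\frac12$, the right-hand side is $\mu+O_p(1)$ as well, and the claim follows.\qed

\subsection*{Proof of Theorem~\ref{thm:iff}}

Statement (i) implies $\eta\to0$ for every $\eps$, and so (ii) by Corollary~\ref{cor:test}. Clearly (ii) implies (iii). We show that (iii) fails if (i) does, passing to subsequences where needed and using the original coordinates.

For $\bs C=\bs c'$, the test rejects if $(\bs c'\wh{\bs p})^2>c^*_{N,\alpha}\,\bs c'\wh{\bs V}_N\bs c$. Lindeberg's theorem for the numerator of $F_N^*$ and Chebyshev's inequality for its denominator show that
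\begin{equation}\label{eq:noether}
\frac{\max_{i,k}(\bs c'\wh{\bs x}_{ik})^2}{\bs c'\wh{\bs V}_N\bs c}\stackrel p\to0,\quad P(\bs c'\wh{\bs V}_N\bs c>0)\to1\qquad\Longrightarrow\qquad c^*_{N,\alpha}\stackrel p\to\chi^2_{1,1-\alpha}.
\end{equation}
In an uncensored group the product \eqref{eq:pairs} telescopes. At its event times this gives
\begin{equation}\label{eq:uncens}
\omega_i^2=\frac{n_i}{n_i-1}\,\omega_{i,G}^2,\qquad\omega_i\wh S_i\le\frac{\sqrt2}{n_i}.
\end{equation}

\emph{Case 1: (D1) fails.} Let $\sum_ie^{-tn_i}$ be bounded away from zero. Since $\sum_{m\ge\nmin}e^{-tm/2}\to0$, eventually some sample size $m\ge\nmin$ is shared by at least $e^{tm/2}$ groups. Select $2k$ of these, with $k\ge e^{tm/2}/3$.

Let all survival times be uniform on $\{\tau/2,\tau\}$, so that $\bs p=\frac12\bs1_d$. In $k$ of the selected groups, censor each subject at $\tau/4$ with probability $e^{-t/8}$, and put $c_i=1$. Put $c_i=-1$ in the other $k$ selected groups and $c_i=0$ elsewhere. There is no further censoring. This model satisfies $\bs c'\bs p=0$ and belongs to $\Pe$ for $\eps=(1-e^{-t/8})/2$.

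With $\wh s_i=\wh S_i(\tau/2)$, direct calculation gives $\bs c'\wh{\bs p}=\frac12\sum_ic_i\wh s_i$ and $\bs c'\wh{\bs h}_i(\tau/2)=-c_i/2$. We have $\wh s_i=1$ if all subjects of group $i$ are censored at $\tau/4$. Otherwise $\wh s_i$ has conditional mean $\frac12$. Using also $\int\omega_i^2\dd N_i\le1$, we get
$$E\,\bs c'\wh{\bs p}=\tfrac14ke^{-tm/8},\qquad\var(\bs c'\wh{\bs p})\le k,\qquad\bs c'\wh{\bs V}_N\bs c\le k.$$
Each selected uncensored group contributes $\wh s_i(1-\wh s_i)/\{4(m-1)\}$ to $\bs c'\wh{\bs V}_N\bs c$. As $k/m\to\infty$, we get $\bs c'\wh{\bs V}_N\bs c\to\infty$ in probability. No single subject contributes more than one, so \eqref{eq:noether} applies. Since $\sqrt ke^{-tm/8}\to\infty$, the rejection probability tends to one for every $\alpha$.

\emph{Case 2: (D1) holds and (D2) fails.} Let $n_1\le\dots\le n_d$ and $s=\sqrt M/(dn_1)\ge s_0>0$. Call a group \emph{large} if $n_i\ge M/(2d)$, and let $L$ be the number of large groups. Eventually group~1 is not large. The large groups other than group $d$ contain at least $M/2$ subjects. Assign the large groups, in decreasing order of size, alternately to two sets $\mathcal A$ and $\mathcal B$. Their total sizes satisfy $n_{\mathcal A}\ge n_{\mathcal B}\ge M/4$. Put $c_i=n_i/n_{\mathcal A}$ on $\mathcal A$, $c_i=-n_i/n_{\mathcal B}$ on $\mathcal B$, and $c_i=0$ elsewhere.

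Rescale time so that $\tau=5$. For $\lambda>0$ put $\theta=\lambda/n_1$ and $\kappa=\theta/\{4(L+\theta)\}$. Let $P_0$ be the uncensored model with the following probabilities:
$$\begin{array}{l|ccccc}
\text{time}&1&2&3&4&5\\\hline
\text{groups in }\mathcal A&\frac14+\kappa&0&\frac14-\kappa&0&\frac12\\[2pt]
\text{groups in }\mathcal B&0&\frac12&0&0&\frac12\\[2pt]
\text{other groups}&0&0&0&\frac12&\frac12
\end{array}$$
The model $P_1$ differs only in group~1, where each survival time is independently replaced by $3$ with probability $\theta$. Eventually both models lie in $\mathcal P_{1/4}$, and
\begin{equation}\label{eq:dom}
P_1\ge(1-\theta)^{n_1}P_0.
\end{equation}
Let $F_{\mathcal A},F_{\mathcal B}$ be the first two distribution functions in the table. The function $\psi=F_{\mathcal B}^\pm-F_{\mathcal A}^\pm$ takes the values $-\frac18-\frac\kappa2$, $-\kappa$, $\frac18-\frac\kappa2$, $0$, $0$ at the times $1,\dots,5$. We have $\bs c'\bs p=d^{-1}\sum_i\int\psi\dd F_i$ and $\int\psi\dd F_{\mathcal A}=\int\psi\dd F_{\mathcal B}=-\kappa/2$. The choice of $\kappa$ therefore gives $\bs c'\bs p=0$ under $P_1$. Under $P_0$,
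\begin{equation}\label{eq:shift}
|\bs c'\bs p|=\frac{L\kappa}{2d}\ge\frac\theta{16d}=\frac{\lambda s}{16\sqrt M}.
\end{equation}

We now study the test under $P_0$. All constants below are absolute. Let $\wh\psi$ be the version of $\psi$ computed from the two pooled samples, and let $R=\sup|\wh\psi-\psi|$, so that $ER^2\lesssim1/M$. Then
$$|\bs c'(\wh{\bs p}-\bs p)|\le R+\frac1d\Big|\sum_{i\text{ large}}\int\psi\dd U_i\Big|,$$
and the last term has second moment at most $d^{-2}\sum_{i\text{ large}}n_i^{-1}\le2/M$.

Up to a constant, $\bs c'\wh{\bs h}_i$ equals $d^{-1}(c_i\sum_j\wh F_j^\pm+\wh\psi)$. By \eqref{eq:uncens}, large groups therefore satisfy $|\bs c'\wh{\bs x}_{ik}|\lesssim(|c_i|+1/d)/n_i\lesssim1/M$. Their total contribution to $\bs c'\wh{\bs V}_N\bs c$ is at most $K\sum_{i\text{ large}}(c_i^2+d^{-2})/n_i\lesssim1/M$. In the other groups, $\psi$ vanishes on the support, so $|\bs c'\wh{\bs x}_{ik}|\lesssim R/(dn_i)$. Altogether,
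\begin{equation}\label{eq:P0}
E\{\bs c'(\wh{\bs p}-\bs p)\}^2+E\,\bs c'\wh{\bs V}_N\bs c\lesssim1/M,\qquad\max_{i,k}(\bs c'\wh{\bs x}_{ik})^2=o_p(1/M).
\end{equation}

By Hoeffding's inequality and (D1), the uncensored model with distribution functions $\wh F_1,\dots,\wh F_d$ belongs to $\mathcal P_{1/4}$ with probability tending to one. Its matrix $\bs V_0$ is the Greenwood version of $\wh{\bs V}_N$, which is dominated by $\wh{\bs V}_N$ in view of \eqref{eq:uncens}. Since $\sum_i|c_i-t|\ge1$ for every $t$, Lemma~\ref{lem:V} gives $\bs c'\wh{\bs V}_N\bs c\ge1/(KM)$ on that event. Hence \eqref{eq:noether} applies under $P_0$.

By \eqref{eq:shift}, \eqref{eq:P0} and Markov's inequality, there is an absolute constant $K_1$ such that, if $\lambda s_0\ge K_1$, eventually
$$P_0\big\{(\bs c'\wh{\bs p})^2\ge K_1^{-1}(\lambda s_0)^2\,\bs c'\wh{\bs V}_N\bs c\big\}\ge\tfrac34.$$
Put $\alpha=e^{-\lambda}/4$, so that $\chi^2_{1,1-\alpha}\le2\log(2/\alpha)=2\lambda+2\log8$. Fix $\lambda\ge K_1/s_0$ so large that this is smaller than $(\lambda s_0)^2/K_1$. Then $P_0(\varphi_N=1)\ge\frac12$ eventually, and \eqref{eq:dom} yields
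$$\liminf P_1(\varphi_N=1)\ge e^{-\lambda}/2=2\alpha.$$
As $P_1$ satisfies the null hypothesis, (iii) fails.

If $s\to\infty$, take $\lambda=s^{-1/2}$ instead. Then $P_0(\varphi_N=1)\to1$ for every $\alpha$ by \eqref{eq:noether}, \eqref{eq:shift} and \eqref{eq:P0}. Since now $(1-\theta)^{n_1}\to1$, also $P_1(\varphi_N=1)\to1$. Together with Case~1, this proves the last assertion.\qed

\subsection*{Proof of Corollary~\ref{cor:green}}

Here $\eta\to0$, so $E\varphi_N\to\alpha$. By symmetry, $\bs V_N$ is a multiple of $\bs T=\bs I_d-\bs1_d\bs1_d'/d$. Thus $\chi_N\sim\chi^2_{d-1}/(d-1)$. By \eqref{eq:uncens}, passing to Greenwood's weights leaves $F_N^*(\bs T)$ unchanged and multiplies $F_N(\bs T)$ by $n/(n-1)$. Up to an event of vanishing probability, the original test therefore rejects if and only if $F_N(\bs T)>(1-1/n)c^*_{N,\alpha}$.

If $d\to\infty$, Theorems~\ref{thm:stat} and~\ref{thm:wbs} show that $\sqrt{d/2}\,\{F_N(\bs T)-1\}$ is asymptotically standard normal and that $\sqrt{d/2}\,(c^*_{N,\alpha}-1)\to\Phi^{-1}(1-\alpha)$ in probability. The standardized threshold of the original test hence converges to $\Phi^{-1}(1-\alpha)-\sqrt{\lambda/2}$. Along a subsequence with constant $d$ we have $\lambda=0$, and the factor $1-1/n$ does not affect the limit $\alpha$.\qed

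\section{Groups without Events}\label{app:inactive}

We prove Remark~\ref{rem:inactive}. Let $I_0\ne\emptyset$ be the set of groups with $T_{i1}=\tau$ almost surely. If $I_0$ contains all groups, then $\wh{\bs p}=\bs p$ and there is nothing to show. For $i\in I_0$ we have $U_i=0$ and $\wh{\bs x}_{ik}=\bs0$. So the sums in \eqref{eq:exp}, \eqref{eq:Vhat} and $\wh{\bs h}_i-\bs h_i$ involve only groups outside $I_0$. Replace $\mathcal L$ by
$$\mathcal L_0=\{\bs x:\bs1_d'\bs x=0,\ x_i=x_j\text{ for }i,j\in I_0\}.$$
This space contains $\bs p-\frac12\bs1_d$ and $\wh{\bs p}-\bs p$, as well as $\bs h_i$, $\wh{\bs h}_i$ and $\bs e_i-\bs e_j$ for $i,j\notin I_0$.

In the proof of Lemma~\ref{lem:V}, take $\bs c\in\mathcal L_0$ and set $g_{ij}=1$ for $i\in I_0$. Inequality \eqref{eq:z} holds with the sum restricted to $i\notin I_0$. The $z_i$ with $i\in I_0$ are all equal, so $\bs\pi'\bs z=0$ implies $\sum_{i\in I_0}\pi_i|z_i|\le\sum_{i\notin I_0}\pi_i|z_i|$. Both inequalities of Lemma~\ref{lem:V} follow for $\bs c\in\mathcal L_0$ and $i\notin I_0$, with $N$ in place of $M$.

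In particular, $\bs V_0$ is positive definite on $\mathcal L_0$, and the restriction of $\bs C$ to $\mathcal L_0$ has rank $r=\rank(\bs C\bs V_0\bs C')$. The proofs of Theorems~\ref{thm:clt}--\ref{thm:wbs} and Corollary~\ref{cor:test} now apply on $\mathcal L_0$, with all sums over groups and the event $\mathcal E_0$ restricted to groups outside $I_0$.\qed

\end{document}
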